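# The extendibility hierarchy for quantum measurements converges at a level quadratic in Alice's dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-extendible measurements of Singh, Nuradha, and Wilde are semidefinite relaxations of the measurements realizable by local operations and one-way classical communication (one-way LOCC). We determine, up to a constant factor, the level needed for a fixed small worst-case error. If Alice's system has dimension $d$ and $k\ge 2d^2$, every $k$-extendible measurement is within diamond distance $8\sqrt{(d^2/k)\ln(k/d^2)}$ of one-way LOCC, whatever Bob's dimension and the number of outcomes. Conversely, for all large $d$ and some $k=\Omega(d^2)$, a two-outcome $k$-extendible measurement stays at distance at least $1/25$. This lower bound concerns the hierarchy without positive-partial-transpose constraints. The upper bound needs only joint measurability of the $k$ copies, and it extends to bipartite channels, with $d$ the product of Alice's input and output dimensions. Finally, for any number of parties who each measure once in a prescribed causal order, we prove that a measurement is realizable locally if and only if its copies are jointly measurable in an associated family of networks.

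## I. Introduction

Parties in distant laboratories cannot perform every measurement on their joint system. What they can do with local operations and classical communication governs state discrimination [2] and enters converse bounds for channel coding [3]. These sets of measurements are difficult to optimize over [4], so one looks for semidefinite relaxations.

Singh, Nuradha, and Wilde [1] obtained such relaxations from a simple observation. If Alice measures first and announces her result, any number of Bobs can complete the measurement at the same time. They called a measurement $k$-extendible if it can be shared with $k$ Bobs, subject to an additional no-signalling condition. Using a de Finetti theorem from [10], they showed that each of its effects is within trace distance $O(|A|^{3/2}|B|^4|\mathcal Y|^3/\sqrt k)$ of the corresponding effect of a one-way LOCC measurement, where $\mathcal Y$ is the outcome set. They also proposed extending both sides, in order to describe measurements that use no communication.

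For states, extendibility is well understood [5]–[7]. The recent bound of Jeronimo, Wu, and Xu [8], applied after purifying Bob's systems, places every $k$-extendible state within $O(\sqrt{|A|/k})$ of a separable state. Bounds that depend only on Alice are also known for broadcast channels, where the Bobs have no inputs [12]. When the Bobs do have inputs, the de Finetti theorems of [10], [11] assume additional no-signalling conditions. The bound of [10] is polynomial in Bob's dimensions and logarithmic in Alice's, so it is strongest when Bob's systems are small. A different hierarchy, for messages of bounded size, is given in [13].

We prove three results.

1. A level of order $|A|^2$ suffices for any fixed accuracy in diamond norm, independently of Bob's system and of the outcome set (Theorem 1). The additional no-signalling condition is not needed. The channel version shows that the $k$-extendible channels of Kaur, Das, Wilde, and Winter [9], in their original definition, converge to one-way LOCC.
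2. Without positive-partial-transpose (PPT) constraints, a level of order $|A|^2$ is necessary for accuracy better than $1/25$, even for two outcomes and under all the conditions of [1, Definition 4] (Theorem 2). Measurements thus need quadratically more extensions than states.
3. Joint measurability of copies characterizes local measurements for every fixed causal order (Theorem 3). For two unordered parties this carries out the proposal of [1].

Section II fixes notation. Section III states the results on one-way LOCC, and Section IV treats general causal orders. The proofs are in Appendices A–C.

## II. Notations and preliminaries

All systems are finite dimensional, and all outcome sets are finite. We write $B_1^k$ for $B_1\cdots B_k$ and $\Phi$ for the standard maximally entangled state. For a unit vector $\psi$, the same letter denotes the projection onto it. The distance between two channels is $\frac12\Vert\mathcal N-\mathcal L\Vert_\diamond$. A positive operator-valued measure (POVM) is regarded as a channel that gives a classical output to Bob and no output to Alice.

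A channel $AB\to\bar A\bar B$ is one-way LOCC if it has the form
$$\sum_x\mathcal E^x_{A\to\bar A}\otimes\mathcal D^x_{B\to\bar B},$$
where $\{\mathcal E^x\}_x$ is an instrument and each $\mathcal D^x$ is a channel. These channels form a compact convex set [4], denoted by $\mathrm{1WL}$.

Following [1, Definition 4], a POVM $\{P^y_{AB}\}_y$ is **$k$-extendible** if there is a POVM $\{G^{y_1^k}_{AB_1^k}\}$ with three properties:

- **(E1)** $\sum_{y_2^k}G^{y_1^k}=P^{y_1}_{AB_1}\otimes I_{B_2^k}$.
- **(E2)** $\sum_{y_k}\operatorname{Tr}_A[G^{y_1^k}]$ acts as the identity on $B_k$.
- **(E3)** $G$ is invariant under simultaneous permutations of the systems $B_j$ and the outcomes $y_j$.

## III. The level at which the hierarchy converges

Our upper bound uses a weaker notion, which keeps only the marginal conditions and allows them to hold approximately.

**Definition 1.** A channel $\mathcal N_{AB\to\bar A\bar B}$ is *$(k,\delta)$-compatible* if there is a channel $\mathcal G_{AB_1^k\to\bar A\bar B_1^k}$ such that, for every $j\in[k]$,
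$$\tfrac12\left\Vert\operatorname{Tr}_{\bar B_{\ne j}}\circ\,\mathcal G-\mathcal N_{AB_j\to\bar A\bar B_j}\otimes\operatorname{Tr}_{B_{\ne j}}\right\Vert_\diamond\le\delta .$$

Every $k$-extendible or $k$-PPT-extendible POVM of [1] is $(k,0)$-compatible. So is every $k$-extendible channel of [9].

**Theorem 1.** *Let $\mathcal N_{AB\to\bar A\bar B}$ be $(k,\delta)$-compatible, let $d=|A||\bar A|$, and suppose $k\ge2d^2$. Then there is $\mathcal L\in\mathrm{1WL}$ with*
$$\tfrac12\Vert\mathcal N-\mathcal L\Vert_\diamond\le\delta+8\sqrt{\frac{d^2}{k}\ln\frac{k}{d^2}} .$$
*For a POVM, $d=|A|$ and $\mathcal L$ can be taken to be a POVM.*

*Proof.* See Appendix A. ∎

The proof gives each Bob an independent copy of the input state and recovers the real experiment by postselected teleportation. Each Bob is thereby reduced to one bit and one $d$-dimensional system. We then estimate these systems jointly by purifying them and measuring in coherent states, a device from [6], [7]. The fluctuations of the estimate are controlled by the product rule for semidefinite programs [14].

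A one-way LOCC channel is $k$-extendible for every $k$, and $\mathrm{1WL}$ is closed. This gives the following.

**Corollary 1.** *A bipartite channel or POVM is one-way LOCC if and only if it is $(k,0)$-compatible for every $k$. In particular, the $k$-extendible channels of [9] converge to $\mathrm{1WL}$.*

### A. The quadratic level is necessary

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $d$ and all $2\le k\le cd^2$. There are systems with $|A|,|B|\le d$ and two equiprobable states on $AB$ such that*

- *a two-outcome POVM satisfying (E1)–(E3) identifies the state with probability at least $0.918$;*
- *every one-way LOCC measurement identifies it with probability at most $0.878$.*

*In particular, this $k$-extendible POVM has distance at least $1/25$ from $\mathrm{1WL}$.*

*Proof.* See Appendix B. ∎

In the example, Alice holds a large system and a qubit. Bob either knows the pure state of her large system and needs the $Z$ value of her qubit, or is maximally entangled with her large system and needs the $X$ value. Alice does not know which case applies, and she cannot serve both well. A joint measurement can first test whether *some* Bob is entangled with her. For $k\ll d^2$ this test hardly disturbs any input in which her large system is pure, and the remaining disturbance can be cancelled exactly.

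**Remark 1.** Theorems 1 and 2 match in their dependence on $|A|$, for measurements and at fixed accuracy below $1/25$. We do not show that the dependence on the accuracy or on $|\bar A|$ is optimal. Theorem 2 gives no lower bound for the hierarchy with PPT constraints.

## IV. Extendibility on several sides

Consider $m$ parties with systems $A_1,\dots,A_m$ and a partial order $\preceq$ on them. Let $\mathrm{LOCC}_\preceq$ be the set of POVMs that can be realized as follows. The parties share randomness. Each party measures once, using a POVM that may depend on the shared randomness and on the outcomes of its predecessors. The final outcome is a function of the shared randomness and all the local outcomes.

A chain of two parties gives one-way LOCC. Two unordered parties give local measurements with shared randomness and classical postprocessing. Carathéodory's theorem, applied to the parties in order, bounds all the alphabets needed, so $\mathrm{LOCC}_\preceq$ is compact.

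For $t\in[k]^m$, let $t_{\preceq i}$ be the restriction of $t$ to $\{l:l\preceq i\}$. Form a network that contains one copy of $A_i$ for each value of $t_{\preceq i}$. Every $t$ selects one copy of each system, and hence one copy $P_t$ of a given POVM $P$.

**Definition 2.** The POVM $P$ is *$k$-compatible along $\preceq$* if the $k^m$ POVMs $P_t$ on this network are jointly measurable.

For two unordered parties, this says that the POVMs $P_{A_iB_j}$ with $i,j\in[k]$ are jointly measurable.

**Theorem 3.** *A POVM belongs to $\mathrm{LOCC}_\preceq$ if and only if it is $k$-compatible along $\preceq$ for every $k$. If it is $k$-compatible along $\preceq$ for one $k\ge2$, then its distance from $\mathrm{LOCC}_\preceq$ is at most $C/\sqrt k$, where $C$ depends only on $m$ and the local dimensions.*

*Proof.* See Appendix C. ∎

This is an analogue, for measurements, of the Aldous–Hoover representation of exchangeable arrays [20] and of the completeness of classical inflation [19]. The proof adapts the conditioning method of Brandão and Harrow [18]. We have not optimized $C$.

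## V. Conclusion and future works

For every fixed causal order, a measurement is local exactly when it is compatible with arbitrarily many of its own copies. For one-way LOCC and a fixed small worst-case error, the $k$-extendible hierarchy needs level $\Theta(|A|^2)$.

It remains open whether PPT constraints lower this level. The same question arises if (E2) is imposed without the trace over $A$. Neither variant is covered by Theorem 2, and the first is the one relevant to the capacity bounds computed in [1].

## Appendix

### A. Proof of Theorem 1

Put $\mu=k/d^2$ and $\varepsilon_0=\sqrt{(\ln\mu)/\mu}$. For $2\le\mu\le100$ we have $8\varepsilon_0\ge1$, so we may assume $\mu>100$.

#### 1) Reduction to one test

A test consists of a state $\phi_{ABR}$ and an effect $Q_{\bar A\bar BR}$. The distance between two channels is the largest difference of their acceptance probabilities over all tests. Tests can be mixed by adding a classical flag to $R$, and $\mathrm{1WL}$ is compact and convex. By the minimax theorem, it suffices to fix a test and prove
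$$p\le v+\delta+8\varepsilon_0 ,\tag{A1}$$
where $p$ is the acceptance probability of $\mathcal N$ and $v$ is the largest acceptance probability over $\mathrm{1WL}$.

For an operator $K:A\to\bar A$ and for $M_A\ge0$, define
$$g(K)=\max_{\mathcal D_{B\to\bar B}}\operatorname{Tr}\!\left[Q\,\mathcal D(K\phi K^\dagger)\right],\qquad V(M)=\sup\Big\{\sum_xg(K_x):\sum_xK_x^\dagger K_x=M\Big\},$$
where the maximum is over channels. The function $V$ is finite, nonnegative, concave, and homogeneous, and $V(I)=v$. A supergradient at the interior point $I$ is therefore an operator $Z_0\ge0$ with
$$\operatorname{Tr}Z_0=v,\qquad g(K)\le\operatorname{Tr}[Z_0K^\dagger K]\quad\text{for all }K.\tag{A2}$$
Set $Z=Z_0\otimes I_{\bar A}/|\bar A|$. This is an operator on $\mathbb C^d$ with trace $v$.

#### 2) An experiment with independent inputs

Prepare $\Phi_{A'A}$. For each $j\in[k]$, prepare $\phi_{A_jB_jR_j}\otimes\Phi_{\bar A_j\bar A_j'}$. Apply $\mathcal G$ to $AB_1^k$. Then measure $\{Q,I-Q\}$ on each $\bar A_j\bar B_jR_j$, and let $S\subseteq[k]$ be the set of indices that accept. The remaining systems are $C=A'\bar A$ and $C_j=A_j\bar A_j'$, each of dimension $d$.

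Projecting $CC_j$ onto $\Phi$ teleports $A_j$ into the input $A$, and teleports the output $\bar A$ into $\bar A_j$. The projection contributes a factor $d^{-2}$. Hence $d^2\Pr[j\in S\text{ and }\Phi_{CC_j}]$ is the acceptance probability of the test on the $j$th marginal of $\mathcal G$, when the other Bobs input $\phi_B$. This is at least $p-\delta$. Averaging over $j$ gives
$$p-\delta\le\frac{d^2}{k}\,\mathbb E\sum_{j\in S}\langle\Phi_{CC_j}\rangle_S ,\tag{A3}$$
where $\langle\cdot\rangle_S$ is the expectation in the state conditioned on $S$.

#### 3) Counting in one direction

Fix a unit vector $\psi\in\mathbb C^d$. Suppose each $C_j$ is measured with $\{\psi,I-\psi\}$, and let $n_\psi$ be the number of $j\in S$ with outcome $\psi$. Put $z=\langle\psi|Z|\psi\rangle$.

Projecting $C_j$ onto $\psi$ applies the operator $|\bar A|^{-1/2}\sum_{a,b}\overline{\psi_{ab}}\,|b\rangle\langle a|$ from $A_j$ to $\bar A_j$. By (A2), any channel $B_j\to\bar B_j$ causes $j$ to be counted with probability at most $z$. This probability equals $\operatorname{Tr}[\Omega\Gamma]$, where $\Gamma$ is the Choi operator of the channel and $\Omega\ge0$ is fixed. Semidefinite duality gives $\Omega\le\Lambda_B\otimes I_{\bar B}$ for some $\Lambda\ge0$ with $\operatorname{Tr}\Lambda\le z$.

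Now let $J\subseteq[k]$. The inputs of $\mathcal G$ other than $B_J$ are independent of all systems indexed by $J$. Discarding the other outputs therefore leaves a channel $B_J\to\bar B_J$. Since $\Omega^{\otimes J}\le\Lambda^{\otimes J}\otimes I$, the probability that every $j\in J$ is counted is at most $z^{|J|}$. Expanding in subsets, we obtain
$$\mathbb E(1+s)^{n_\psi}\le(1+sz)^k\le e^{ksz}\qquad(s\ge0).\tag{A4}$$

#### 4) Estimating all directions at once

Condition on $S$, and average the state of $CC_S$ over permutations of $S$. This changes neither (A3) nor the law of any $n_\psi$. Take the canonical purification and discard the partner of $C$. The result is an extension supported on
$$C\otimes\operatorname{Sym}^{|S|}(\mathbb C^d\otimes\mathbb C^d).$$
Regard the second factor as $|S|$ bosons in $d^2$ modes, with annihilation operators $a_{be}$.

Measure all the modes in coherent states. The outcome is a complex $d\times d$ matrix $\xi$. Put $X=\xi\xi^\dagger$, and let $\omega$ be the state of $C$ conditioned on $(S,\xi)$.

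Coherent-state moments are antinormally ordered, so the entry $X_{bc}$ is an unbiased estimate of
$$\sum_ea_{be}a_{ce}^\dagger=\sum_{j\in S}|c\rangle\langle b|_{C_j}+d\,\delta_{bc}.$$
Since $d\,\Phi_{CC_j}=\sum_{b,c}|c\rangle\langle b|_C\otimes|c\rangle\langle b|_{C_j}$, inequality (A3) becomes
$$p-\delta\le\frac dk\left(\mathbb E\operatorname{Tr}[\omega^TX]-d\right).\tag{A5}$$

The quantity $\langle\psi|X|\psi\rangle$ is the total measured intensity in the $d$ modes $\psi\otimes e$, whose total occupation has the law of $n_\psi$. For one mode with number operator $\hat n$,
$$\int e^{t|\zeta|^2}|\zeta\rangle\langle\zeta|\,\frac{d^2\zeta}{\pi}=(1-t)^{-\hat n-1}\qquad(0\le t<1).$$
Thus $\mathbb Ee^{t\langle\psi|X|\psi\rangle}=\mathbb E(1-t)^{-n_\psi-d}$. Put $M=kZ+dI$ and apply (A4) with $s=t/(1-t)$. This gives
$$\ln\mathbb E\,e^{t\langle\psi|X-M|\psi\rangle}\le\frac{t^2}{1-t}\langle\psi|M|\psi\rangle\le2t^2\langle\psi|M|\psi\rangle\qquad(0\le t\le\tfrac12).\tag{A6}$$

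#### 5) The largest eigenvalue

Let $W=k(Z+I/d)$. Then $W\ge M$ and $W\ge(k/d)I$. Define
$$Y=W^{-1/2}(X-M)W^{-1/2},$$
so that $Y\ge-I$, and let $\lambda$ be its largest eigenvalue.

For a unit vector $u$, write $W^{-1/2}u=\sqrt r\,\psi$ with $\psi$ a unit vector. Then $r\le d/k$ and $r\langle\psi|M|\psi\rangle\le1$. By (A6),
$$\mathbb E\,e^{\theta\langle u|Y|u\rangle}\le e^{2\theta^2d/k}\qquad\left(0\le\theta\le \tfrac{k}{2d}\right).\tag{A7}$$

Put $\gamma=\mu^{-1/2}$. With probability at least $\gamma^{d-1}$, a Haar random $u$ has squared overlap at least $1-\gamma$ with a top eigenvector of $Y$. In that event $\langle u|Y|u\rangle\ge(1-\gamma)\lambda-\gamma$, because $Y+I\ge0$. Averaging (A7) over $u$ yields
$$\mathbb E\,e^{\theta(1-\gamma)\lambda}\le\gamma^{-(d-1)}e^{\theta\gamma+2\theta^2d/k}.\tag{A8}$$

The system $A'$ is maximally mixed on average, so
$$\mathbb E\operatorname{Tr}[\omega^TZ]=\frac vd,\qquad \mathbb E\operatorname{Tr}[\omega^TW]=\frac{k(1+v)}d=\frac{\operatorname{Tr}W}d .$$
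Let $\widetilde{\mathbb E}$ denote expectation after reweighting by $d\operatorname{Tr}[\omega^TW]/\operatorname{Tr}W$. This is a probability density bounded by $d$. Substituting $X\le M+\lambda W$ into (A5) gives
$$p-\delta\le v+(1+v)\,\widetilde{\mathbb E}\lambda .\tag{A9}$$

Choose $\theta=\frac12\sqrt{k\ln\mu}$, which is at most $k/(2d)$. We have $d\,\gamma^{-(d-1)}\le\gamma^{-2d}=\mu^d$. Hence (A8) and Jensen's inequality imply
$$(1-\gamma)\,\widetilde{\mathbb E}\lambda\le\gamma+\frac{2\theta d}{k}+\frac{d\ln\mu}{\theta}=\gamma+3\varepsilon_0 .$$
Since $\mu>100$, we have $\gamma\le1/10$ and $\gamma\le\varepsilon_0/2$, so $\widetilde{\mathbb E}\lambda\le4\varepsilon_0$. Together with (A9), this proves (A1).

If $\mathcal N$ is a POVM, dephasing Bob's output turns $\mathcal L$ into a one-way LOCC POVM without increasing the distance. ∎

### B. Proof of Theorem 2

Let $D$ be large, and let $A_1=\mathbb C^D$ and $A_2=\mathbb C^2$. Let $Q_1,\dots,Q_k$ be $D$-dimensional registers. Write
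$$\Phi_j=\Phi_{A_1Q_j},\qquad T=\sum_{j=1}^k\Phi_j,\qquad H=DT,\qquad\kappa=k/D^2 .$$
The operator $T$ is familiar from port-based teleportation [15]. All constants below are independent of $D$ and $k$.

#### 1) Three properties of $T$

Let $\mathfrak A$ be the unital algebra generated by the $\Phi_j$. Take two copies of $A_1$, indicated by superscripts, with swap operator $F$. Then
$$[M^{(1)},H^{(2)}]=[M^{(1)},F]\qquad\text{for all }M\in\mathfrak A .\tag{B1}$$
For $M=\Phi_j$ this is the commutation relation of matrix units. It extends to $\mathfrak A$ because the commutant of $H^{(2)}-F$ is an algebra.

**Lemma 1.** *If $M\in\mathfrak A$ is positive and $0\le S\le I$ is a function of $T$, then $\operatorname{Tr}_{A_1}[SMS]\le\operatorname{Tr}_{A_1}M$.*

*Proof.* In terms of blocks with respect to $A_1$, (B1) gives $[H_{ab},M_{ba}]=M_{aa}-M_{bb}$. Summing over $a,b$ shows that $\operatorname{Tr}_{A_1}[HM]=\operatorname{Tr}_{A_1}[MH]$ for every $M\in\mathfrak A$. By iteration, the same holds with any function of $T$ in place of $H$. With $S'=\sqrt{I-S^2}$, it follows that $\operatorname{Tr}_{A_1}M=\operatorname{Tr}_{A_1}[SMS]+\operatorname{Tr}_{A_1}[S'MS']$. ∎

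**Lemma 2.** *With the inverse taken on the support, $\Phi_j(T-I)^2T^{-1}\Phi_j\le\kappa\,\Phi_j$.*

*Proof.* For $i\ne j$ we have $\Phi_j\Phi_i\Phi_j=\Phi_j/D^2$, so $\Phi_jT\Phi_j\le(1+\kappa)\Phi_j$. Since $\Phi_j\le T$, the range of $\Phi_j$ lies in the support of $T$ and $\Phi_jT^{-1}\Phi_j\le\Phi_j$. Expanding the square gives the claim. ∎

The next lemma shows that a filter selecting $T\approx1$ rarely accepts when $A_1$ is pure, whatever the state of the registers. Its proof uses a form of the Yangian resolvent relation [16], which we derive directly.

**Lemma 3.** *Let $0<\theta\le1$ and $\kappa\le\theta^2$, and put $f=i\theta(1+i\theta-T)^{-1}$. Then $f^\dagger f=(f+f^\dagger)/2$, and every unit vector $\alpha\in A_1$ satisfies*
$$\langle\alpha|f^\dagger f|\alpha\rangle\le2\theta I,\qquad\operatorname{Tr}_{A_1}[f^\dagger\alpha f]\le4\theta^2I .$$

*Proof.* Put $h=\theta D$, $w=D+ih$, $L=(w-H)^{-1}$, and $V=L^\dagger L$. Then $f=ihL$ and $2ihV=L^\dagger-L$, which gives the first identity. By (B1),
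$$[L^{\dagger(1)},L^{(2)}]=L^{(2)}[L^{\dagger(1)},F]L^{(2)}=\left(L^{(2)}V^{(1)}-V^{(2)}L^{(1)}\right)F .$$

Define $\ell=\langle\alpha|L|\alpha\rangle$, $t=\operatorname{Tr}_{A_1}L$, and $\Sigma=\operatorname{Tr}_{A_1}[L^\dagger\alpha L]$. Take the matrix element of the last display between $\langle x,\alpha|$ and $|\alpha,x\rangle$, and sum over an orthonormal basis $\{x\}$. This gives
$$\Sigma-\langle\alpha|V|\alpha\rangle=\ell\operatorname{Tr}_{A_1}V-\langle\alpha|V|\alpha\rangle\,t ,$$
or equivalently
$$2ih\,\Sigma=\ell^\dagger(I-t)-\ell\,(I-t^\dagger).\tag{B2}$$

From $L=(I+HL)/w$ we get $I-t=(ih-\operatorname{Tr}_{A_1}[HL])/w$. The completely positive map $M\mapsto\operatorname{Tr}_{A_1}[H^{1/2}MH^{1/2}]$ has norm $\Vert\operatorname{Tr}_{A_1}H\Vert=k$, and $\Vert L\Vert\le1/h$. Since $k\le h^2$,
$$\Vert I-t\Vert\le\frac{h+k/h}{D}\le\frac{2h}D .$$
Also $\Sigma\ge\ell^\dagger\ell$, so (B2) implies $\Vert\ell\Vert^2\le\Vert\Sigma\Vert\le2\Vert\ell\Vert/D$. Hence $\Vert\ell\Vert\le2/D$ and $\Vert\Sigma\Vert\le4/D^2$. Multiplying by $h$ and $h^2$, respectively, proves the two bounds. ∎

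#### 2) The two states

We need a standard property of random vectors, of the kind used in phase retrieval [17].

**Lemma 4.** *There is a constant $K$ such that, for all large $D$, there are unit vectors $\varphi_1,\dots,\varphi_N\in\mathbb C^D$ with $\sum_b\varphi_b\le KI$ and*
$$\frac DN\sum_{b=1}^N\Big||\langle\varphi_b|\alpha_0\rangle|^2-|\langle\varphi_b|\alpha_1\rangle|^2\Big|\le1.01-2\Vert\alpha_0\Vert^2\Vert\alpha_1\Vert^2\tag{B3}$$
*whenever $\Vert\alpha_0\Vert^2+\Vert\alpha_1\Vert^2=1$.*

*Proof.* Take $N=K_0D$ independent Haar random vectors. Put $p=\Vert\alpha_0\Vert^2$ and $q=1-p$. Apart from zeros, $|\alpha_0\rangle\langle\alpha_0|-|\alpha_1\rangle\langle\alpha_1|$ has eigenvalues $\lambda_+$ and $-\lambda_-$, where $\lambda_\pm\ge0$, $\lambda_+-\lambda_-=p-q$, and $\lambda_++\lambda_-\le1$. If the operator is zero, there is nothing to prove. Otherwise, passing to Gaussian vectors, the left side of (B3) has mean
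$$\mathbb E|\lambda_+\xi-\lambda_-\xi'|=\frac{\lambda_+^2+\lambda_-^2}{\lambda_++\lambda_-}\le\frac{1+(p-q)^2}2=1-2pq,$$
where $\xi,\xi'$ are independent standard exponential variables.

For a unit vector $x$, we have $\Pr[D|\langle\varphi_b|x\rangle|^2>s]\le e^{-s/2}$. By Bernstein's inequality, any fixed deviation of the left side of (B3), or of $\frac DN\sum_b|\langle\varphi_b|x\rangle|^2$, from its mean has probability $e^{-\Omega(N)}$. Nets of fixed mesh on the relevant unit spheres have size $e^{O(D)}$.

For a large constant $K_0$, a union bound therefore gives $\frac DN\sum_b\varphi_b\le2I$, together with (B3) on a $10^{-3}$-net with $1.005$ in place of $1.01$. The first bound makes the left side of (B3) $4$-Lipschitz on the unit sphere, and the right side is $1$-Lipschitz. This proves the lemma with $K=2K_0$. ∎

Note that $N\le KD$. Give Bob a register $Q=\mathbb C^D$ and a label in $\{0,1,\dots,N\}$. Define
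$$\rho_\pm=\frac12\,\Phi_{A_1Q}\otimes\frac{I\pm\sigma_X}2\otimes|0\rangle\langle0|+\frac1{2N}\sum_{b=1}^N\varphi_b\otimes|1\rangle\langle1|_Q\otimes\frac{I\pm\sigma_Z}2\otimes|b\rangle\langle b| ,$$
where the Pauli operators act on $A_2$. A POVM $(I\pm O)/2$ succeeds with probability $\frac12+\frac14\operatorname{Tr}[O(\rho_+-\rho_-)]$.

In a one-way LOCC protocol, we may refine Alice's POVM on $A_1A_2$ to rank-one effects $w_x\alpha^x$, where the $\alpha^x$ are unit vectors and $\sum_xw_x=2D$. Write $\alpha^x=\alpha_0^x\otimes|0\rangle+\alpha_1^x\otimes|1\rangle$ and $s_x=2\Vert\alpha_0^x\Vert\Vert\alpha_1^x\Vert$.

For outcome $x$, label $0$ contributes at most $w_xs_x/(2D)$ to $\operatorname{Tr}[O(\rho_+-\rho_-)]$. By (B3), the other labels together contribute at most $w_x(1.01-s_x^2/2)/(2D)$. Since $s-s^2/2\le1/2$, the success probability is at most
$$\tfrac12+\tfrac{1.51}4<0.878 .\tag{B4}$$

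#### 3) An exact joint measurement

Let $s_0=1-2^{-1/(D-1)}$. This is the median of $|\langle\alpha|\varphi_b\rangle|^2$ for Haar random $\alpha$. Since $Ds_0\to\ln2$, we may assume $Ds_0\le1$ and $(D-1)s_0\ge0.69$.

Measure $A_1$ with the POVM $D\,\alpha\,d\alpha$, and measure $\sigma_Z$ on $A_2$, with outcome $z=\pm1$. Output the signs
$$u_b=z\operatorname{sgn}\!\left(|\langle\alpha|\varphi_b\rangle|^2-s_0\right),\qquad b=1,\dots,N.$$
This defines a POVM $\{J^u\}$ on $A_1A_2$. Unitary invariance and the tail formula $\Pr[|\langle\alpha|\varphi_b\rangle|^2>s]=(1-s)^{D-1}$ give
$$O_b:=\sum_uu_bJ^u=s_0(D\varphi_b-I)\otimes\sigma_Z .$$
We now measure all the $O_b$ and all the $\Phi_j\otimes\sigma_X$ jointly, with visibility $1/1.01$.

Fix small constants $\eta,\theta,\tau>0$, to be chosen below, and let $f$ be as in Lemma 3. Define spectral projections of $T$ as follows: $\Pi_0$ for $|T-1|\le\tau$, $\Pi_1$ for the rest of $[0,2]$, and $\Pi_m$ for $(2^{m-1},2^m]$ when $m\ge2$. Lemma 2 implies
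$$\Phi_j\Pi_m\Phi_j\le\frac{8\kappa}{2^m\tau^2}\,\Phi_j\qquad(m\ge1).\tag{B5}$$

Put $S_m=\sum_{l<m}\Pi_l+\frac12\Pi_m$. Put $\eta_0=\frac12$, and $\eta_m=\eta$ for $m\ge1$. For $y\in\{\pm1\}^k$ and $u\in\{\pm1\}^N$, let $T_y=\sum_jy_j\Phi_j$ and
$$K_u=\sqrt\eta\,I+\frac1{\sqrt\eta}\,f^\dagger\Big(\sum_bu_bO_b\Big)\Big(I-\frac f2\Big),$$
$$K_{m,y}=\sqrt{\eta_m}\,\Pi_m+\frac1{\sqrt{\eta_m}}\,\Pi_mT_yS_m\otimes\sigma_X .$$
Define the positive operators
$$\Xi^{y,u}=2^N(I-f)^\dagger J^u(I-f)+K_u^\dagger K_u+\sum_mK_{m,y}^\dagger K_{m,y}.\tag{B6}$$

Let $\mathbb E$ denote the average over uniform $(y,u)$. The first moments are exact:
$$\mathbb E[u_b\,\Xi]=(I-f)^\dagger O_b(I-f)+f^\dagger O_b+O_bf-f^\dagger O_bf=O_b,\tag{B7}$$
$$\mathbb E[y_j\,\Xi]=\sum_m(\Pi_m\Phi_jS_m+S_m\Phi_j\Pi_m)\otimes\sigma_X=\Phi_j\otimes\sigma_X .\tag{B8}$$

We next bound the mean of each term in (B6).

*First term.* Its mean is $(T-I)^2/((T-I)^2+\theta^2)$, which is at most $I-\Pi_0+(\tau^2/\theta^2)I$.

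*Second term.* The operator $f$ is normal, with $\Vert f\Vert\le1$ and $\Vert I-f/2\Vert\le1$. Lemma 3 gives $O_bff^\dagger O_b\le4\theta\varphi_b+2I/D^2$. The mean therefore has norm at most $\eta+K(4\theta+2/D)/\eta$.

*Third term.* The summand $m=0$ has mean at most $\frac12(I+T)\Pi_0\le\Pi_0+\tau I$. For $m\ge1$, the operator $S_m$ is supported on $T\le2^m$, so $\sum_{m\ge1}2^{-m}S_mTS_m\le2I$. By (B5), these summands together have mean of norm at most $\eta+16\kappa/(\eta\tau^2)$.

Adding the three bounds,
$$\Vert\mathbb E\,\Xi\Vert\le1+2\eta+\frac{K(4\theta+2/D)}\eta+\tau+\frac{\tau^2}{\theta^2}+\frac{16\kappa}{\eta\tau^2}.$$
Choose $\eta=10^{-3}$. Then choose $\theta$, $\tau$, and $\kappa_0\le\theta^2$ sufficiently small, in that order. For $\kappa\le\kappa_0$ and large $D$, the right side is at most $1.01$. Hence
$$G^{y,u}=\frac{2^{-k-N}}{1.01}\left(\Xi^{y,u}+1.01\,I-\mathbb E\,\Xi\right)$$
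is a POVM on $A_1A_2Q_1^k$. Its first moments are $O_b/1.01$ and $\Phi_j\otimes\sigma_X/1.01$. It is invariant under simultaneous permutations of the $Q_j$ and the $y_j$.

#### 4) The no-signalling condition

We enlarge Alice's space by a constant factor in order to enforce (E2). We claim that, for a sufficiently large constant $C$,
$$\operatorname{Tr}_{A_1A_2}G^{y,u}\le\Gamma^{y,u}:=C\,2^{-k}\left(\operatorname{Tr}[J^u]\,I+2^{-N}\left(DI+\operatorname{Tr}_{A_1}T_y^2\right)\right).\tag{B9}$$

For the first term of (B6), Lemma 3 gives $\operatorname{Tr}_{A_1}[(I-f)^\dagger\alpha(I-f)]\le(2+8\theta^2)I$, and $J^u$ is a positive combination of operators $\alpha\otimes|z\rangle\langle z|$. The second term has bounded norm, since $\Vert\sum_bu_bO_b\Vert\le2K$. So does $1.01I-\mathbb E\,\Xi$. The third term is at most
$$2I+\frac2\eta\sum_mS_mT_y\Pi_mT_yS_m ,$$
and by Lemma 1 the partial trace of this sum over $A_1$ is at most $\operatorname{Tr}_{A_1}T_y^2$. This proves (B9).

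Using $\operatorname{Tr}_{A_1}\Phi_j=I/D$, the family $\Gamma$ has three properties:

- The operator $\sum_{y_k}\Gamma^{y,u}$ acts as the identity on $Q_k$.
- All its first moments in $y$ and $u$ vanish.
- Its total is $C(3D+k/D)I$.

Increase $C$ so that the total is $(2D+D')I$, for a positive integer $D'=O(D)$. Let $A=(A_1\otimes A_2)\oplus\mathbb C^{D'}$, and define
$$\widehat G^{y,u}=G^{y,u}\oplus\left(I_{D'}\otimes\frac{\Gamma^{y,u}-\operatorname{Tr}_{A_1A_2}G^{y,u}}{D'}\right).$$
This is a POVM with $\operatorname{Tr}_A\widehat G^{y,u}=\Gamma^{y,u}$. Its first moments vanish on the added summand, because $\sigma_X$ and $\sigma_Z$ are traceless.

#### 5) The extendible POVM

Apply $\widehat G$ and measure the $k$ labels. Give Bob $j$ the outcome $y_j$ if his label is $0$, and the outcome $u_b$ if his label is $b\ge1$. By (B7) and (B8), each marginal is the POVM $(I\pm O)/2$, where
$$O=\frac1{1.01}\Big(\Phi_{A_1Q}\otimes\sigma_X\otimes|0\rangle\langle0|+\sum_bO_b\otimes I_Q\otimes|b\rangle\langle b|\Big)\oplus0 .$$
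So (E1) holds. Condition (E2) follows from the first property of $\Gamma$, since the other outcomes involve neither $y_k$ nor the $k$th label. Condition (E3) holds by symmetry. The success probability is
$$\frac12+\frac{1+(D-1)s_0}{4\cdot1.01}\ge\frac12+\frac{1.69}{4.04}>0.918 .$$

Finally, restrict each Bob to the $(D+N)$-dimensional subspace that supports $\rho_\pm$. This preserves (E1)–(E3). Both local dimensions are now $O(D)$, and the construction works for every $k\le\kappa_0D^2$. Taking $D$ to be a small constant multiple of $d$ and using (B4) completes the proof. ∎

### C. Proof of Theorem 3

Suppose first that $P\in\mathrm{LOCC}_\preceq$. Use one value of the shared randomness throughout the network. Measure the copy $(i,t_{\preceq i})$ using the outcomes of the copies $(l,t_{\preceq l})$ with $l\prec i$. These copies are determined by $t_{\preceq i}$, by transitivity. This realizes every $P_t$ simultaneously.

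For the converse, number the parties so that $l\preceq i$ implies $l\le i$. Put $d_i=|A_i|$ and $\Delta=\prod_id_i$. Implied constants depend only on $m$ and the $d_i$.

#### 1) Conditioning

Feed every system of the network half of a maximally entangled state, and call the other half its register. Apply the joint measurement, obtaining an array $y=(y_t)_t$. Fix an informationally complete POVM with $d_i^2$ outcomes for the registers of party $i$. To define the entropies below, imagine that all registers are measured with these POVMs.

Choose independent uniform permutations $\pi_1,\dots,\pi_m$ of $[k]$. Let $F_r$ consist of the permutations, the array $y$, and the outcomes of all registers $(i,t_{\preceq i})$ with $t_i\in\pi_i([r])$. Let $t^*=(\pi_i(k))_i$, and let $X_i$ be the outcome of the register $(i,t^*_{\preceq i})$.

Fix $i$ and $0\le r<\lfloor k/2\rfloor$. Exchange $\pi_l(k)$ with $\pi_l(r+1)$ for every $l>i$. This preserves the law of the permutations, the set of registers read in $F_r$, and the register of $X_i$. It replaces $X_{i+1},\dots,X_m$ by outcomes contained in $F_{r+1}$. Consequently,
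$$I(X_i;X_{i+1}^m\mid F_r)\le H(X_i\mid F_r)-H(X_i\mid F_{r+1}).$$
Summing over $i$ and $r$, we find an $r<\lfloor k/2\rfloor$ with
$$\sum_iI(X_i;X_{i+1}^m\mid F_r)\le\frac{2\ln\Delta}{\lfloor k/2\rfloor}.\tag{C1}$$

Now measure only the registers in $F_r$, and put $U_i=[k]\setminus\pi_i([r])$. For $t\in\prod_iU_i$, let $\omega_t$ be the conditional state of the $m$ registers selected by $t$. Its marginals $\omega_{i,t}$ depend on $t$ only through $t_{\preceq i}$. These states depend on the permutations only through the sets $U_i$, and given those sets $t^*$ is uniform on $\prod_iU_i$.

The product of the local POVMs is informationally complete. Hence (C1), Pinsker's inequality, and equivalence of norms give
$$\mathbb E\Big\Vert\omega_{t^*}-\bigotimes_i\omega_{i,t^*}\Big\Vert_1=O(k^{-1/2}).\tag{C2}$$
The marginal conditions of the joint measurement give, for every outcome $a$,
$$P^a=\Delta\,\mathbb E\left[\mathbf 1\{y_{t^*}=a\}\,\omega_{t^*}^T\right].\tag{C3}$$

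#### 2) Normalization

Fix $i$ and the indices of its predecessors. Put
$$\bar\omega=\frac1{k-r}\sum_{t_i\in U_i}\omega_{i,t},\qquad e=\Vert d_i\bar\omega-I\Vert_\infty .$$
Before conditioning, these $k-r$ registers are jointly maximally mixed. For a traceless Hermitian $M$, the number $\operatorname{Tr}[M\bar\omega]$ is the conditional expectation of the average of $M$ over these registers. Its second moment is therefore at most $\Vert M\Vert^2/(k-r)$. It follows that $\mathbb Ee=O(k^{-1/2})$.

Define
$$\omega'_{i,t}=\frac{\omega_{i,t}}{1+e}+\left(\frac I{d_i}-\frac{\bar\omega}{1+e}\right).$$
These are states, their average over $t_i\in U_i$ is $I/d_i$, and $\Vert\omega'_{i,t}-\omega_{i,t}\Vert_1\le2e$.

#### 3) The protocol

The parties use a sample of $F_r$ as shared randomness. Given the indices obtained by its predecessors, party $i$ measures the POVM
$$\Big\{\frac{d_i}{k-r}\,(\omega'_{i,t})^T\Big\}_{t_i\in U_i}$$
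and obtains $t_i$. The final outcome is $y_t$. This protocol belongs to $\mathrm{LOCC}_\preceq$, and its effects are
$$\Lambda^a=\Delta\,\mathbb E\Big[\mathbf 1\{y_{t^*}=a\}\bigotimes_i(\omega'_{i,t^*})^T\Big].$$

By (C2), (C3), and the bound on $\mathbb Ee$, we have $\sum_a\Vert P^a-\Lambda^a\Vert_1=O(k^{-1/2})$. This sum bounds the diamond norm of the difference of the two measurement channels. Since $\mathrm{LOCC}_\preceq$ is closed, letting $k\to\infty$ proves the characterization. ∎
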